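\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{\LARGE \bf The Exact Guaranteed Tracking Radius of Symmetric Quadrotors with Nonnegative, Unbounded Rotor Thrusts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prescribed performance control lets the designer choose a funnel of any width and keeps the tracking error inside it under every bounded disturbance. We show that this freedom is lost when the rotors of a multirotor can only push, even if their thrusts are unlimited and respond instantly. For a symmetric rigid-body quadrotor that starts on its reference, the infimum of the position error bounds that can be guaranteed against all bounded disturbances equals the turning diameter of an associated Dubins-type vehicle. For small rotor drag this is $2J_0/(ml)$ up to an explicit second-order bound, where $J_0$ is the roll inertia, $m$ the mass and $l$ the arm length. No causal controller does better, even one that knows the model and measures the disturbance. Every larger radius is achieved, with positive thrusts and bounded signals, by a switching controller built from the rotor geometry and an inner estimate of the attainable turning rates. The controller needs no disturbance bound and no assumption on closed-loop signals. It has no attitude objective, and the vehicle tumbles.
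\end{abstract}

\section{INTRODUCTION}
An unmanned aerial vehicle (UAV) that lands on a deck or flies near a structure needs a bound on its position error that holds at all times. Prescribed performance control (PPC) \cite{BR} and funnel control \cite{IRS,BIR} give such bounds for large classes of uncertain systems. The user chooses the funnel, and the size of the disturbance affects only the control effort. It is natural to ask which funnels can be prescribed in this way for a quadrotor.

Geometric designs achieve accurate tracking as long as the required force does not vanish \cite{HHMS,LLM}. Lapandi\'c, Verginis, Dimarogonas and Wahlberg \cite{LVDW} obtained prescribed performance for the complete underactuated vehicle without model parameters, provided that the closed-loop thrust is nonzero and the tilt and its reference stay in given ranges. Willebeek-LeMair and Woolsey \cite{WW1,WW2} recently removed the free-fall singularity and obtained practical tracking with a one-sided, unbounded total thrust.

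In these works the torque can be chosen independently of the total thrust. On a vehicle with fixed-pitch, one-way rotors it cannot: the torque is at most a fixed multiple of the thrust, so the vehicle cannot start to turn without being pushed along its axis. Rotor limits are usually treated by control allocation \cite{RP}. Funnel control under saturation leads to feasibility conditions that relate the input bound to the size of the uncertainty \cite{HIR,DGB}. This leaves open whether one-sidedness alone limits the funnel.

In this paper we show that it does, and we compute the limit. To each multirotor we associate a kinematic vehicle that moves forward with bounded turning rates. We call the radius of the smallest ball about its starting point in which this vehicle can stay its \emph{turning diameter} $\Delta$. For rigid-body dynamics with nonnegative, unlimited and instantaneous rotor thrusts, we prove the following.
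\begin{enumerate}
\item If a causal controller keeps the position error $e$ in a funnel of radius $\rho$ under all bounded disturbances, then $|e(t)|+\rho(t)\ge\Delta$ at all times (Theorem~\ref{thm:floor}).
\item For symmetric multirotors, every continuous funnel with $\inf\rho>\Delta$ and $\rho(0)>|e(0)|+\Delta$ can be enforced with bounded signals, from any attitude and any velocities. Other vehicles with a principal axis in the rotor plane are covered with a possibly larger length in place of $\Delta$ (Theorem~\ref{thm:ctrl}). Only the position is constrained.
\item Hence the best guaranteed radius of a symmetric multirotor that starts on its reference is exactly $\Delta$. If the dimensionless rotor drag $\vartheta$ is at most $2/5$, then $\Delta$ lies between $2J_0/(ml)$ and $1+2\vartheta^2$ times this value (Theorem~\ref{thm:exact}).
\end{enumerate}

Several of our tools have a history. Lynch \cite{Lynch} studied the controllability of a planar body with one-sided thrusters. Kinematic reductions of underactuated systems appear in \cite{BL}, and paths of bounded curvature in \cite{Dubins}. In our setting the kinematic motion is imposed by the disturbance. Raising a gain at switching times to protect a transient specification is an idea of Miller and Davison \cite{MD}. We also use time scaling \cite{Holl} and a variant of dynamic feedback linearization \cite{MBM}. To our knowledge, neither the limit $\Delta$ nor its attainability has been shown before.

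Section~\ref{sec:pre} defines the turning diameter and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} contains the controller, its analysis and the matching lower bound. Section~\ref{sec:num} evaluates the limit for three vehicles, and Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}
We write $E_1,E_2,E_3$ for the standard basis of $\mathbb R^3$, $|\cdot|$ for the Euclidean and operator norms, $u^\times$ for the matrix of $u\times(\cdot)$, and $\cB_\varrho$ for the open ball of radius $\varrho$ about $0$.

Let $W\subset\mathbb R^3$ be compact and convex, with $0\in\intr W$. A \emph{$W$-path} is a solution $(x,Q)\in\mathbb R^3\times SO(3)$ of
\begin{equation}\label{eq:kin}
\frac{dx}{d\sigma}=QE_3,\qquad \frac{dQ}{d\sigma}=Qu^\times,\qquad u(\sigma)\in W,
\end{equation}
with $u$ measurable. Rigid motions map $W$-paths to $W$-paths. The position in the body frame, $\xi=Q^Tx$, obeys
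\begin{equation}\label{eq:xi}
\frac{d\xi}{d\sigma}=E_3-u\times\xi,\qquad \frac12\frac{d|\xi|^2}{d\sigma}=\xi_3 .
\end{equation}
The \emph{turning diameter} of $W$ is
\begin{equation}\label{eq:Delta}
\Delta(W)=\inf\ \sup_{\sigma\ge0}|x(\sigma)-x(0)|,
\end{equation}
where the infimum is over all $W$-paths. Let $\Delta_\Lambda(W)$ be the same quantity with $\sigma$ restricted to $[0,\Lambda]$, and let $\kappa=\max_{u\in W}|u\times E_3|$ be the largest available curvature.

\begin{lem}\label{lem:kin}
Every $W$-path satisfies $|x(\pi/\kappa)-x(0)|\ge2/\kappa$, so $\Delta(W)\ge2/\kappa$. Moreover, $\Delta_\Lambda(W)\to\Delta(W)$ as $\Lambda\to\infty$.
\end{lem}
\begin{proof}
The first claim is the classical chord comparison. The unit tangents at $\sigma$ and at $\pi/(2\kappa)$ form an angle of at most $|\kappa\sigma-\pi/2|$. Projecting on the latter tangent shows that the chord is at least $\int_0^{\pi/\kappa}\cos(\kappa\sigma-\pi/2)\,d\sigma=2/\kappa$.

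Next, $\Delta_\Lambda$ is nondecreasing and at most $\Delta$. For each integer $j\ge1$, take a path from $(0,I)$ that attains $\Delta_j$ within $1/j$. A subsequence of the controls converges weak-$*$ to a $W$-valued control, since $W$ is compact and convex. As \eqref{eq:kin} is affine in $u$, the paths converge locally uniformly to the corresponding path. This path stays within $\lim_j\Delta_j$ of the origin.
\end{proof}

For example, if $W$ is a ball of radius $\kappa$, a circle shows that $\Delta(W)=2/\kappa$.

\section{PROBLEM STATEMENT}\label{sec:prob}
We consider a UAV with $n$ parallel rotors:
\begin{subequations}\label{eq:sys}
\begin{align}
\dot p&=v,\qquad \dot R=R\omega^\times,\\
m\dot v&=\textstyle\sum_i f_i\,RE_3-mgE_3+F_d,\\
J\dot\omega&=-\omega\times J\omega+\textstyle\sum_i f_ic_i+\tau_d .
\end{align}
\end{subequations}
Here $p$ and $v$ are the position and velocity, $R\in SO(3)$ is the attitude, $\omega$ is the body angular velocity, $m$ is the mass and $J$ is the positive definite inertia matrix. The inputs are the rotor thrusts $f_i\ge0$, which have no upper bound. The constant vector $c_i$ is the torque of rotor $i$ per unit thrust, including its drag torque. We write $b=RE_3$ and define
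\begin{equation}\label{eq:W}
P=\conv\{c_1,\dots,c_n\},\qquad W=mJ^{-1}P .
\end{equation}
The \emph{turning set} $W$ consists of the angular accelerations that the rotors produce per unit linear acceleration. It has the dimension of an inverse length.

\begin{ass}\label{ass:veh}
$0\in\intr P$, and $JE_2=J_2E_2$ for some $J_2$.
\end{ass}
The first condition says that the vehicle can produce torque in every direction. The second holds if the mass distribution has left-right symmetry.

\begin{ass}\label{ass:dist}
$F_d$ and $\tau_d$ are functions of the state and time. They are measurable in time, locally Lipschitz in the state uniformly in time, and satisfy $|F_d|+|\tau_d|\le\bar d\,(1+|v|+|\omega|)$ for an unknown constant $\bar d$.
\end{ass}
This covers linear drag and all \emph{bounded disturbances}, by which we mean bounded measurable functions of time.

The reference $p_r$ is twice continuously differentiable, with $\dot p_r$ and $\ddot p_r$ bounded. Given a continuous performance function $\rho$, the objective for the error $e=p-p_r$ is
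\begin{equation}\label{eq:obj}
|e(t)|<\rho(t)\qquad\text{for all }t\ge0 .
\end{equation}

Fix the vehicle, the reference and the initial state. A \emph{causal controller} assigns locally integrable thrusts $f_i\ge0$ on $[0,\infty)$ to each bounded disturbance, so that disturbances that agree on $[0,t]$ receive the same thrusts on $[0,t]$. It may therefore know the model and measure the disturbance. For $e(0)=0$, the \emph{guaranteed radius} $r^*$ is the infimum of the constants $\rho$ for which some causal controller achieves \eqref{eq:obj} under all bounded disturbances.

Our own controller measures $e,\dot e,R,\omega$. It knows $\rho$, the vectors $c_i$ and the following data.

\begin{ass}\label{ass:data}
A compact convex set $W_0\subset W$ with $0\in\intr W_0$ and a length $D\ge\Delta(W_0)$ are known. The set $W_0$ contains the disc $\{u:u_3=0,\ |u|\le1/D\}$ and the two points $\pm\frac{4}{3D}E_2$.
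\end{ass}
Such data always exist: take for $W_0$ a ball of small radius $\kappa_0$, and $D=2/\kappa_0$.

We call a multirotor \emph{symmetric} if $J=\diag(J_0,J_0,J_3)$ and an even number $n\ge4$ of rotors with alternating spin are equally spaced at distance $l$ around the thrust axis. Then $c_i=d_i\times E_3+(-1)^ic_\tau E_3$, where $d_i$ is the position of rotor $i$ and $c_\tau>0$ is the drag torque per unit thrust. We put
\begin{equation}
\vartheta=\frac{c_\tau J_0}{lJ_3}.
\end{equation}
The usual quadrotor is the case $n=4$. We will see that symmetric vehicles admit $W_0=W$ and $D=\Delta(W)$.

\section{MAIN RESULTS}\label{sec:main}
Compared with a sufficiently strong gust, any existing velocity is negligible. A controller must therefore stay among configurations from which it can recover \emph{from rest}. We first construct such a set. We then find a motion with bounded speed inside it, and fly this motion fast enough to make gravity and the disturbances negligible.

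\subsection{Safe Sets}
Suppose that
\begin{equation}\label{eq:feas}
\inf_{t\ge0}\rho(t)>D,\qquad \rho(0)>|e(0)|+D .
\end{equation}
Fix lengths $H$, $r$ and $L$ with
\begin{equation*}
D<H<r<\min\{\inf\rho,\ \rho(0)-|e(0)|\},\qquad L=\tfrac34H .
\end{equation*}
A path is \emph{interior} if its control takes values in a compact subset of $\intr W_0$. Since $H>D$, the set $\intr W_0$ contains $\pm E_2/L$ and every $u$ with $u_3=0$ and $|u|\le1/H$.

For $\varrho\ge r$, let
\begin{equation*}
\cO_\varrho=\{\xi:|\xi+LE_1|+L<\varrho\}\subset\cB_\varrho .
\end{equation*}
The \emph{safe set} $\cS_\varrho$ consists of the points from which an interior path of \eqref{eq:xi} reaches $\cO_\varrho$ without leaving $\cB_\varrho$. Every point of such a path is again in $\cS_\varrho$. The set $\cS_\varrho$ is open by continuous dependence on initial data, and it increases with $\varrho$. If $\varrho>r$, each point of $\cS_\varrho$ lies in $\cS_{\varrho'}$ for some $\varrho'\in[r,\varrho)$, because the steering path is compact.

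Define
\begin{equation}
\zeta(h,\beta)=-h(\cos\beta\,E_1+\sin\beta\,E_3),
\end{equation}
and let $\Gamma$ be the image under $\zeta$ of the polygonal line
\begin{equation}\label{eq:poly}
(L,0)\to(H,0)\to(H,\tfrac\pi2)\to(0,\tfrac\pi2).
\end{equation}

\begin{lem}\label{lem:safe}
Let $\varrho\ge r$.
\begin{enumerate}
\item[(i)] From each point of $\cO_\varrho$, some interior path stays in $\cO_\varrho$ and converges to $-LE_1$.
\item[(ii)] $\cS_\varrho$ contains every $\xi$ with $|\xi|\le\varrho-r$.
\item[(iii)] $\Gamma\subset\cS_r$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Put $\gamma=\xi+LE_1$ and $u=(0,\,1+\eta\gamma_3,\,-\eta\gamma_2)^T/L$. For small $\eta>0$ this feedback is interior on $|\gamma|\le\varrho$, and
\begin{equation*}
d\gamma/d\sigma=-u\times\gamma-\eta(\gamma_2E_2+\gamma_3E_3).
\end{equation*}
Hence $\frac12d|\gamma|^2/d\sigma=-\eta(\gamma_2^2+\gamma_3^2)$. Where $\gamma_2=\gamma_3=0$ we have $d\gamma_3/d\sigma=\gamma_1/L$. LaSalle's principle gives $\gamma\to0$.

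(ii) We first show that $\cS_r$ contains the circle $\mathcal C=\{\xi:\xi_3=0,\ |\xi|=H\}$. On $\mathcal C$ the feedback $u=\xi\times E_3/H^2+\eta E_3$ is interior for small $\eta>0$, and it gives $d\xi/d\sigma=-\eta E_3\times\xi$. Thus $\xi$ moves along $\mathcal C$ to $-HE_1\in\cO_r$.

Since $\Delta(W_0)<H$, some $W_0$-path from the origin has $\sup|\xi|=H_0<H$. Dilating it by $H/H_0$ multiplies its control by $H_0/H$. This gives an interior path with $\sup|\xi|=H$. Choose $\sigma_j$ with $|\xi(\sigma_j)|\to H$; these values stay away from $0$. The function $|\xi|^2/2$ has the Lipschitz derivative $\xi_3$ and approaches its supremum along $\sigma_j$, so $\xi_3(\sigma_j)\to0$. The path therefore comes arbitrarily close to $\mathcal C$ and enters the open set $\cS_r$, without leaving $\cB_r$. Hence $0\in\cS_r$.

Two solutions of \eqref{eq:xi} with the same control keep a constant distance. So the control that steers $0$ to $\cO_r$ inside $\cB_r$ steers any $\xi$ with $|\xi|\le\varrho-r$ to $\cO_\varrho$ inside $\cB_\varrho$.

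(iii) The first leg of \eqref{eq:poly} is mapped into $\cO_r$. On the third leg $\xi=-hE_3$, and $u=0$ leads to $0\in\cS_r$ inside $\cB_r$. On the second leg, apply $u=-E_2/L$. Then $\xi_2=0$ and
\begin{equation*}
d\xi_1/d\sigma=\xi_3/L,\qquad d\xi_3/d\sigma=1-\xi_1/L .
\end{equation*}
So $\xi$ moves on a circle about $LE_1$ with radius
\begin{equation*}
(H^2+L^2+2HL\cos\beta)^{1/2}\in[\tfrac54H,\tfrac74H].
\end{equation*}
Initially $\xi_1,\xi_3\le0$. Until $\xi_3$ reaches $0$, neither $\xi_1$ nor $|\xi|$ increases, and $d\xi_3/d\sigma\ge1$. The path thus arrives at $-hE_1$ with $h\in[H/2,H]$. This point is in $\cO_r$, since $|h-L|+L\le H$.
\end{proof}

\subsection{Control Design}
Fix a desired final accuracy $\epsilon_\infty>0$. The controller works in stages, and each stage has the following four components.

\subsubsection{Recovery maneuver}
A \emph{maneuver} is a smooth solution on $s\in[0,\infty)$ of
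\begin{equation}\label{eq:man}
x_d''=aQ_dE_3,\qquad Q_d'=Q_dw^\times,\qquad a>0,
\end{equation}
with $x_d'(0)=w(0)=0$, that is periodic after some time $\bar s$. Primes denote $d/ds$. Each derivative of a maneuver is bounded, and $a_{\min}=\inf a>0$.

\begin{lem}\label{lem:man}
Let $\varrho\ge r$, $N\ge1$ and $Q_0^Tx_0\in\cS_\varrho$. There are a maneuver starting at $(x_0,Q_0)$ and a number $\mu>0$ with the following properties.
\begin{enumerate}
\item[(M1)] $Q_d^Tx_d\in\cS_\varrho$ for all $s$. For $s\ge\bar s$, also $Q_d^Tx_d\in\cS_r$ and $|x_d|\le\epsilon_\infty/2$.
\item[(M2)] For all $s$, the set $W_0$ contains the ball with center $w'/a$ and radius $\mu+N^2|w|\,|w\times E_2|/a$.
\end{enumerate}
\end{lem}
\begin{proof}
The construction has three steps: we choose a path, accelerate along it, and then turn the thrust inward until the speed stops growing. By Lemma~\ref{lem:safe}(iii), there is $\eta\in(0,\epsilon_\infty/4]$ such that the $3\eta$-neighborhood of $\Gamma$ lies in $\cS_r$.

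\emph{Step 1.} By the definition of $\cS_\varrho$ and Lemma~\ref{lem:safe}(i), there is an interior path $(x,Q)$ from $(x_0,Q_0)$, of some length $\Lambda>0$, with $\xi\in\cS_\varrho$ throughout and
\begin{equation*}
|o|<\eta,\qquad\text{where } o=x(\Lambda)+LQ(\Lambda)E_1 .
\end{equation*}
Let $U\subset\intr W_0$ be a compact convex set containing its control values, $0$ and $E_2/L$. Both properties of the path persist under $L^1$-small changes of the control. We may therefore take $u$ smooth and $U$-valued, with $u=0$ near $\sigma=0$ and $u=E_2/L$ near $\sigma=\Lambda$. Let $\mu$ be half the distance from $U$ to $\partial W_0$.

\emph{Step 2.} Let $\psi$ be smooth and positive, with $\psi(V)=V^2$ for $V\ge1$. Traverse the path according to
\begin{equation*}
\sigma''=M\psi(\sigma'),\qquad\sigma(0)=\sigma'(0)=0,
\end{equation*}
and put $x_d=x(\sigma)$ and $V=\sigma'$. The speed $V$ reaches $1$ after a distance $O(1/M)$. For large $M$ this happens while $u$ still vanishes. From then on $dV/d\sigma=MV$, so the end of the path is reached in finite time and at finite speed.

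Let $Y(q)$ be the rotation about $(q_1,q_2,0)$ by the angle $\arctan(q_1^2+q_2^2)^{1/2}$. It is smooth in $q$, $Y(0)=I$, and $Y(q)E_3$ has the direction of $E_3+q\times E_3$. Since $x_d''=\sigma''Q(E_3+u\times E_3/M)$, equation \eqref{eq:man} holds with
\begin{equation*}
Q_d=QY(u/M),\qquad a=\sigma''\,|E_3+u\times E_3/M| .
\end{equation*}
The angular velocity is $w=Vu_M(\sigma)$, where $u_M=u+O(1/M)$ in $C^1[0,\Lambda]$ and $u_M=0$ on the initial straight part. Hence $w'=\sigma''u_M+V^2du_M/d\sigma$, and
\begin{equation*}
w'/a=u+O(1/M),\qquad |w|^2/a=O(1/M).
\end{equation*}
Also $Q_d^Tx_d=\xi+O(1/M)$. So for large $M$, this part satisfies (M2) and stays in $\cS_\varrho$. Fix such an $M$, large enough that $\beta_0=\arctan(1/(LM))$ satisfies $H\beta_0<\eta$.

\emph{Step 3.} Let $R_2(\varphi)$ be the rotation by $\varphi$ about $E_2$. Define
\begin{equation*}
\mathbf t=Q(\Lambda)R_2(\varphi)E_3,\qquad \mathbf n=Q(\Lambda)R_2(\varphi)E_1 .
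\end{equation*}
With subscripts for derivatives, $\mathbf t_\varphi=\mathbf n$ and $\mathbf n_\varphi=-\mathbf t$. Put $h_\infty=\min\{H,\epsilon_\infty/4\}$. Choose a smooth parametrization on $[0,1]$, constant near the endpoints, of the polygonal line
\begin{equation*}
(L,\beta_0)\to(H,\beta_0)\to(H,\tfrac\pi2)\to(h_\infty,\tfrac\pi2).
\end{equation*}
Let $(h,\beta)(\varphi)$ be its value at $\min\{\varphi/\Phi,1\}$, where $\Phi$ is large. Then $\hat h=h+h_{\varphi\varphi}=h+O(\Phi^{-2})$ is positive. Continue the motion from $\varphi=0$ by
\begin{align*}
x_d&=o-h\mathbf n+h_\varphi\mathbf t, & Q_d&=Q(\Lambda)R_2(\varphi+\beta),\\
\varphi'&=V/\hat h, & V_\varphi&=V\cot\beta .
\end{align*}
With $(h,\beta)=(L,\beta_0)$ these formulas also describe the end of Step 2, so the junction is smooth. We have $x_d'=V\mathbf t$ and
\begin{equation*}
x_d''=a(\cos\beta\,\mathbf t+\sin\beta\,\mathbf n)=aQ_dE_3,\qquad a=\frac{V^2}{\hat h\sin\beta}.
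\end{equation*}
Further, $w=(V/\hat h)(1+\beta_\varphi)E_2$. Thus $w\times E_2=0$ and
\begin{align*}
\frac{w'}{a}&=\frac{\sin\beta}{\hat h}\Big[\Big(\cot\beta-\frac{\hat h_\varphi}{\hat h}\Big)(1+\beta_\varphi)+\beta_{\varphi\varphi}\Big]E_2\\
&=\Big(\frac{\cos\beta}{h}+O(1/\Phi)\Big)E_2 .
\end{align*}
On the polygonal line $0\le\cos\beta/h\le1/L$, so the leading term lies in $U$. This gives (M2) for large $\Phi$. Moreover,
\begin{equation*}
Q_d^Tx_d=\zeta(h,\beta)+Q_d^To+O(1/\Phi),
\end{equation*}
and $\zeta(h,\beta)$ is within $H\beta_0<\eta$ of $\Gamma$. For large $\Phi$, the point $Q_d^Tx_d$ is therefore within $3\eta$ of $\Gamma$ and lies in $\cS_r$.

The value $\varphi=\Phi$ is reached at a finite time $\bar s$. Afterwards $V$ is constant and the motion is uniform on a circle of radius $h_\infty$ about $o$. Hence $|x_d|\le\epsilon_\infty/2$, and (M1) follows.
\end{proof}

\subsubsection{Reference velocities}
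Consider a stage that starts at time $t_k$, with a maneuver from $(e(t_k),R(t_k))$. We fly the maneuver in the fast time $s=\lambda(t-t_k)$, where $\lambda\ge1$. Thus $e'=\dot e/\lambda$, and we put $\Omega=\omega/\lambda$.

The controller has two scalar states: a commanded acceleration $\alpha$ with $\alpha(0)=a(0)$, and a commanded axial velocity $\nu$ with $\nu(0)=b^Te'(0)$. Define
\begin{equation*}
y_0=b^Te'-\nu,\qquad \hat v=e'-y_0b,\qquad G=Q_d^TR,
\end{equation*}
and the errors
\begin{align*}
z_1&=e-x_d, & z_2&=\hat v-x_d',\\
z_3&=\alpha b-x_d'', & z_4&=G_{21}.
\end{align*}
With the commanded jerk $j=x_d'''-z_1-3z_2-3z_3$, we set
\begin{equation}\label{eq:states}
\alpha'=b^Tj,\qquad \nu'=\alpha+(e')^TR(\Omega\times E_3).
\end{equation}
The reference angular velocity $\Omega_c$ has the components
\begin{subequations}\label{eq:Omc}
\begin{align}
\Omega_{c1}&=-j^TRE_2/\alpha,\qquad \Omega_{c2}=j^TRE_1/\alpha,\\
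\Omega_{c3}&=\big(G_{23}\Omega_{c2}+E_2^T(w\times GE_1)-z_4\big)/G_{22}.
\end{align}
\end{subequations}

\subsubsection{Rotor thrusts}
Let $y_\omega=\Omega-\Omega_c$. Define $y=(y_0,y_\omega)\in\mathbb R^4$ and $A_i=(1,c_i)\in\mathbb R^4$. The thrusts are
\begin{equation}\label{eq:f}
f_i=\lambda^2\exp(-KA_i^Ty),\qquad i=1,\dots,n,
\end{equation}
with a gain $K>0$. Each rotor acts as a one-sided damper on its own velocity error, and neither $m$ nor $J$ appears.

We monitor the quantity
\begin{equation*}
Z=|z|+|y|+|R-Q_d|,\qquad z=(z_1,z_2,z_3,z_4).
\end{equation*}
As long as $Z$ has not exceeded $\frac12\min\{1,a_{\min}\}$, we have $G_{22}\ge1/2$ and, by continuity, $\alpha\ge a_{\min}/2$. The control law is then smooth.

We say that the plant has \emph{size $N$} if Assumptions~\ref{ass:veh}--\ref{ass:data} hold and all of $m$, $1/m$, $|J|$, $|J^{-1}|$, $g$, $\bar d$, $\sup|\dot p_r|$ and $\sup|\ddot p_r|$ are at most $N$.

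\begin{lem}\label{lem:track}
Take a maneuver satisfying (M2), and let $0<\varepsilon_0\le\frac12\min\{1,a_{\min}\}$. There are $\varepsilon\in(0,\varepsilon_0]$, $K>0$ and $\lambda_0\ge1$, depending only on the maneuver, $\mu$, $N$, $\varepsilon_0$ and the $c_i$, such that
\begin{equation}\label{eq:lam}
\lambda\ge\lambda_0\,(1+|\dot e(t_k)|+|\omega(t_k)|)
\end{equation}
implies $Z(0)<\varepsilon$ for every plant, and $Z(s)<\varepsilon$ for all $s\ge0$ for every plant of size $N$.
\end{lem}
\begin{proof}
Below, $C$ denotes constants that depend only on the listed data. In particular they do not depend on $K$ or $\lambda$.

At $s=0$ we have $R=Q_d$, $y_0=0$, $z=(0,e',0,0)$ and $|\Omega_c|\le C|e'|$. Thus \eqref{eq:lam} gives $Z(0)\le C/\lambda_0$ for every plant.

Now let the plant have size $N$, and consider an initial interval on which $Z\le\varepsilon_0$. On it, $e'$, $\Omega$ and $\alpha$ are bounded by $C$. The scaled disturbances $\tilde F=(F_d-mgE_3-m\ddot p_r)/\lambda^2$ and $\tilde\tau=\tau_d/\lambda^2$ therefore satisfy
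\begin{equation}\label{eq:small}
|\tilde F|+|\tilde\tau|\le C/\lambda .
\end{equation}
From \eqref{eq:sys}, \eqref{eq:states} and \eqref{eq:Omc} we obtain
\begin{subequations}\label{eq:z}
\begin{align}
z_1'&=z_2+y_0b,\\
z_2'&=z_3+(I-bb^T)\tilde F/m-y_0b',\\
z_3'&=-z_1-3z_2-3z_3+\alpha R(y_\omega\times E_3),\\
z_4'&=-z_4+G_{22}y_{\omega3}-G_{23}y_{\omega2}.
\end{align}
\end{subequations}
All eigenvalues of the linear part equal $-1$. Hence
\begin{equation}\label{eq:zb}
|z|\le C\big(|z(0)|+\sup|y|+1/\lambda\big).
\end{equation}
Since $\alpha>0$, we have $|GE_3-E_3|=|b-Q_dE_3|\le2|z_3|/a$. On the rotations with $|G-I|\le1/2$, the map $G\mapsto(G_{13},G_{23},G_{21})$ vanishes only at $I$, and its differential there is invertible. Therefore
\begin{equation}\label{eq:Rb}
|R-Q_d|=|G-I|\le C|z| .
\end{equation}

It remains to bound $y$. Its dynamics are
\begin{gather*}
\diag(m,J)\,y'=\textstyle\sum_i\exp(-KA_i^Ty)A_i-\Psi,\\
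\Psi=\big(m\alpha-b^T\tilde F,\ J\Omega_c'+\Omega\times J\Omega-\tilde\tau\big).
\end{gather*}
The signal $\Omega_c$ is a smooth function of $(s,e,\hat v,\alpha,R)$. By \eqref{eq:states} and \eqref{eq:z}, the derivatives of these arguments do not contain the thrusts. The tuple $(e,\hat v,\alpha,R)$ and its derivative differ from $(x_d,x_d',a,Q_d)$ and its derivative by at most $C(Z+1/\lambda)$. Along the maneuver itself, $\Omega_c=w$. It follows that
\begin{equation}\label{eq:Psi}
|\Psi-\Psi_0|\le C(Z+1/\lambda),
\end{equation}
where $\Psi_0=(ma,\ Jw'+w\times Jw)$.

By Assumption~\ref{ass:veh}, $w\times Jw=w\times(J-J_2I)(w-w_2E_2)$, so
\begin{equation*}
|J^{-1}(w\times Jw)|\le N^2|w|\,|w\times E_2| .
\end{equation*}
Together with (M2) and $W_0\subset mJ^{-1}P$, this shows that $P$ contains the ball of radius $\mu/N^2$ about $(Jw'+w\times Jw)/(ma)$. Also $a_{\min}/N\le ma\le N\sup a$. So $\Psi_0$ stays in a compact subset of the interior of the cone generated by the $A_i$, and this subset does not depend on the plant.

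By \eqref{eq:Psi}, we can fix $\varepsilon\in(0,\varepsilon_0]$ and $\gamma>0$ such that $\Psi-\gamma\sum_iA_i$ lies in that cone whenever $Z\le\varepsilon$ and $\lambda\ge1/\varepsilon$. Then
\begin{equation*}
\Psi=\textstyle\sum_i\bar f_iA_i,\qquad \gamma\le\bar f_i\le C,
\end{equation*}
where the upper bound comes from the first component of $\Psi$. Consider $V_y=\frac12y^T\diag(m,J)y$ and put $q_i=A_i^Ty$. We get
\begin{equation*}
V_y'=\textstyle\sum_iq_i\big(\exp(-Kq_i)-\bar f_i\big)\le-\gamma\sum_i|q_i|+C/K .
\end{equation*}
Here we used $q\exp(-Kq)\le1/K$ for $q\ge0$, and $\exp(-Kq)\ge K|q|$ for $q<0$. The $A_i$ span $\mathbb R^4$ because $P$ has interior points. Hence $|y|\le C(|y(0)|+1/K)$.

Combining this with \eqref{eq:zb} and \eqref{eq:Rb} gives $Z\le C(1/\lambda_0+1/K)$ for as long as $Z\le\varepsilon$. Choose $K$ and $\lambda_0\ge1/\varepsilon$ so that this bound and the bound on $Z(0)$ are at most $\varepsilon/2$. Then $Z$ never reaches $\varepsilon$.
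\end{proof}

\subsubsection{Switching rule}
Put $t_1=0$. Stage $k$ starts at $t_k$, with $R^Te\in\cS_{\rho(t_k)}$, and proceeds as follows.
\begin{enumerate}
\item[(a)] Choose $\varrho\in[r,\rho(t_k))$ with $R^Te\in\cS_\varrho$. Take a maneuver from $(e(t_k),R(t_k))$ as in Lemma~\ref{lem:man}, with $N=k$.
\item[(b)] Choose a positive $\varepsilon_0\le\frac12\min\{1,a_{\min},\epsilon_\infty\}$ such that $Z\le\varepsilon_0$ implies $R^Te\in\cS_\varrho$ for $s\le\bar s$, and $R^Te\in\cS_r$ for $s\ge\bar s$. This is possible by (M1), since both parts of the maneuver have compact range and the safe sets are open.
\item[(c)] Take $\varepsilon$, $K$ and $\lambda_0$ from Lemma~\ref{lem:track}. Choose $\lambda$ satisfying \eqref{eq:lam} and so large that $\rho\ge\varrho$ on $[t_k,t_k+\bar s/\lambda]$.
\item[(d)] Apply \eqref{eq:states}--\eqref{eq:f}. If $Z$ reaches $\varepsilon$, call that time $t_{k+1}$ and start the next stage.
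\end{enumerate}

\subsection{Stability Analysis}
\begin{thm}\label{thm:ctrl}
Consider \eqref{eq:sys} under Assumptions~\ref{ass:veh}--\ref{ass:data}, with arbitrary initial attitude and velocities. Let $\rho$ be continuous and satisfy \eqref{eq:feas}, and let $\epsilon_\infty>0$. Under the controller (a)--(d), the solution exists on $[0,\infty)$ and
\begin{equation*}
|e(t)|<\rho(t)\qquad\text{for all }t\ge0 .
\end{equation*}
There are finitely many switches. The signals $e$, $v$, $\omega$, $\alpha$, $\nu$ and $f_i$ are bounded, each $f_i$ is bounded away from zero, and $|e(t)|\le\epsilon_\infty$ for all sufficiently large $t$.
\end{thm}

\begin{rem}
All hypotheses concern the problem data. The reference may include free fall, and the disturbance may cancel or exceed the weight. The mass and inertia enter only through Assumption~\ref{ass:veh} and the inclusion $W_0\subset W$. As usual in PPC, the bounds on the inputs depend on the disturbance.
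\end{rem}

\begin{proof}
We first show by induction that each stage is well defined and keeps
\begin{equation}\label{eq:inv}
R(t)^Te(t)\in\cS_{\rho(t)} .
\end{equation}
At $t=0$ this holds by Lemma~\ref{lem:safe}(ii), since $|e(0)|\le\rho(0)-r$. Suppose that it holds at $t_k$. Then steps (a)--(c) can be carried out. By Lemma~\ref{lem:track}, $Z(0)<\varepsilon$, so the stage has positive length. While $Z\le\varepsilon$, the control law is smooth and $e,\dot e,\omega,\alpha,\nu$ are bounded. A unique solution thus exists up to and including $t_{k+1}$, or forever if no switch occurs. By (b) and (c), $R^Te\in\cS_\varrho\subset\cS_{\rho(t)}$ for $s\le\bar s$, and $R^Te\in\cS_r\subset\cS_{\rho(t)}$ for $s\ge\bar s$. This proves \eqref{eq:inv} on the whole stage, whatever the size of the plant. Since $\cS_{\rho(t)}\subset\cB_{\rho(t)}$, the error stays in the funnel.

Next, the plant has size $N$ for some integer $N$. By Lemma~\ref{lem:track}, stage $N$ does not end if it is reached. So there are at most $N$ stages, and the last one extends to $t=\infty$.

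Finally, $|y|\le\varepsilon$ in each stage, so \eqref{eq:f} bounds the thrusts above and away from zero. In the last stage, $|e|\le|x_d|+Z\le\epsilon_\infty$ for $s\ge\bar s$.
\end{proof}

\begin{rem}
The controller establishes what is attainable and is not of low complexity. It does not track yaw, its thrusts can be very large, and it ends in a steady tumble about $E_2$. Some loss of the upright attitude is unavoidable, since an updraft that exceeds the weight can be resisted only with downward thrust. By Lemma~\ref{lem:safe}(ii), a conventional controller can be used while $|e|<\rho-r$, with stage $1$ started only if equality is reached.
\end{rem}

\subsection{Optimality}
\begin{thm}\label{thm:floor}
Let $0\in\intr P$ and let $\rho$ be continuous. Suppose that a causal controller achieves \eqref{eq:obj} under all bounded disturbances. Then, under each of them,
\begin{equation}\label{eq:floor}
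|e(t)|+\rho(t)\ge\Delta(W)\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}

\begin{rem}
In particular $\rho>\Delta(W)/2$ at all times, and $\rho\ge\Delta(W)$ whenever the vehicle is on its reference. If $\rho\to\rho_\infty$ and the error eventually stays below $\epsilon_\infty$ in calm air, then $\rho_\infty\ge\Delta(W)-\epsilon_\infty$. The proof only adds finitely many smooth force pulses to the given disturbance.
\end{rem}

\begin{proof}
Fix a bounded disturbance, a time $t_0$ and a length $\Lambda>0$. Let $\delta\in(0,1]$ be such that $\Lambda/\delta$ is an integer. We construct $\Lambda/\delta$ pulses that force $(e,R)$ to follow a $W$-path up to an error $O(\delta)$. The constants depend only on the vehicle and on $\Lambda$.

\emph{Step 1: one pulse.} Suppose that the time $t_k$ and the first $k$ pulses have been chosen. Let $M_k$ bound $|F_d/m-gE_3-\ddot p_r|+|\tau_d|$ for the disturbance that includes these pulses. Write $R_k=R(t_k)$, and choose $\theta>0$ with
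\begin{equation}\label{eq:theta}
\theta\,\big(1+M_k+|\dot e(t_k)|+|\omega(t_k)|\big)\le\delta^2 .
\end{equation}
Add $m\,d(t)R_kE_3$ to $F_d$, where $d\ge0$ is smooth, is supported in $(t_k,t_k+\theta)$, and satisfies $\int(t_k+\theta-t)\,d(t)\,dt\ge\delta$. By causality, the motion up to $t_k$ is unchanged. For the thrusts that the controller now applies, define $\sigma$ by
\begin{equation*}
\ddot\sigma=d+\textstyle\sum_if_i/m,\qquad\sigma(t_k)=\dot\sigma(t_k)=0 .
\end{equation*}
Since $f_i\ge0$, the function $\sigma$ is convex and reaches $\delta$ at some time $t_{k+1}\le t_k+\theta$. In the rest of this step and in Step 2, times and integrals range over $[t_k,t_{k+1}]$. With $T(t)=t_{k+1}-t$, we have
\begin{equation}\label{eq:conv}
\textstyle\int T\ddot\sigma\,dt=\delta,\qquad T\dot\sigma\le\delta .
\end{equation}
The gyroscopic torque is orthogonal to $J\omega$, so $|J\omega|$ grows at a rate of at most $\sum_if_i|c_i|+|\tau_d|$. By \eqref{eq:theta}, $|\omega|\le C(\dot\sigma+\delta^2/\theta)$. Together with \eqref{eq:conv}, this gives
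\begin{equation}\label{eq:om}
\textstyle\int|\omega|\,dt\le C\delta,\quad T|\omega|\le C\delta,\quad|R-R_k|\le C\delta .
\end{equation}
In particular, $\int T|\omega|^2dt=O(\delta^2)$.

\emph{Step 2: its effect.} Integrate the translational dynamics twice. By \eqref{eq:theta}, the initial velocity and the earlier disturbance contribute $O(\delta^2)$. By \eqref{eq:conv} and \eqref{eq:om}, replacing $RE_3$ with $R_kE_3$ also costs $O(\delta^2)$. Hence
\begin{equation}\label{eq:e1}
e(t_{k+1})=e(t_k)+\delta R_kE_3+O(\delta^2).
\end{equation}
In the same way, the rotational dynamics give $\int\omega\,dt=\delta u_k+O(\delta^2)$, where
\begin{equation*}
u_k=\sum_i\Big(\frac1{m\delta}\int Tf_i\,dt\Big)\,mJ^{-1}c_i .
\end{equation*}
The coefficients are nonnegative and, by \eqref{eq:conv}, sum to at most $1$. Since $0\in W$, we have $u_k\in W$. Integrating $\dot R=R\omega^\times$ and using \eqref{eq:om} yields
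\begin{equation}\label{eq:e2}
R_{k+1}=R_k+\delta R_ku_k^\times+O(\delta^2).
\end{equation}

\emph{Step 3: all pulses.} The final disturbance is bounded, so \eqref{eq:obj} holds under it. Later pulses do not alter the earlier motion, so \eqref{eq:e1} and \eqref{eq:e2} hold for all $k<\Lambda/\delta$. They form an Euler scheme for \eqref{eq:kin} with local error $O(\delta^2)$.

Let $(x,Q)$ be the $W$-path from $(e(t_0),R(t_0))$ with control $u_k$ on $[k\delta,(k+1)\delta)$. The discrete Gronwall inequality gives $|x(k\delta)-e(t_k)|=O(\delta)$. By \eqref{eq:theta}, all $t_k$ lie in $[t_0,t_0+\Lambda\delta]$. As $x$ has unit speed,
\begin{equation*}
\Delta_\Lambda(W)\le|e(t_0)|+\max_{[t_0,\,t_0+\Lambda\delta]}\rho+O(\delta).
\end{equation*}
Let $\delta\to0$, then let $\Lambda\to\infty$, and apply Lemma~\ref{lem:kin}.
\end{proof}

The two theorems meet for the standard airframes.

\begin{thm}\label{thm:exact}
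Let $e(0)=0$, with arbitrary initial attitude and velocities. Under Assumptions~\ref{ass:veh} and~\ref{ass:data}, $\Delta(W)\le r^*\le D$. For every symmetric multirotor, these assumptions hold with $W_0=W$ and $D=\Delta(W)$, so
\begin{equation}
r^*=\Delta(W).
\end{equation}
If in addition $\vartheta\le2/5$, then
\begin{equation}\label{eq:value}
\frac{2J_0}{ml}\le r^*\le(1+2\vartheta^2)\,\frac{2J_0}{ml}.
\end{equation}
\end{thm}
\begin{proof}
The first claim follows from Theorem~\ref{thm:floor} at $t=0$ and from Theorem~\ref{thm:ctrl} with constant $\rho>D$.

For a symmetric vehicle, the points $mJ^{-1}c_i$ project to a regular $n$-gon of radius $\kappa=ml/J_0$ in the plane $u_3=0$. Their third components are alternately $\pm\vartheta\kappa$. The midpoints of neighboring points therefore form a regular $n$-gon in that plane, with
\begin{equation*}
\text{radius }\kappa\cos\tfrac\pi n\ge\tfrac{\kappa}{\sqrt2},\qquad
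\text{inradius }\kappa\cos^2\tfrac\pi n\ge\tfrac\kappa2 .
\end{equation*}
The set $W$ contains this polygon and the points $\pm\vartheta\kappa E_3$, so $0\in\intr W$. Rotate the body axes about $E_3$ so that $\pm E_2$ point to vertices of the polygon. This leaves $J$ unchanged, so Assumption~\ref{ass:veh} holds. By Lemma~\ref{lem:kin}, $\Delta=\Delta(W)\ge2/\kappa$. Hence $1/\Delta\le\kappa/2$ and $4/(3\Delta)\le2\kappa/3<\kappa/\sqrt2$. This verifies Assumption~\ref{ass:data} and the lower bound in \eqref{eq:value}.

For the upper bound, start at the origin with the single-rotor control $u=mJ^{-1}c_1$. The path is a helix. With $\varphi=\kappa\sigma(1+\vartheta^2)^{1/2}$, it satisfies
\begin{equation*}
\kappa^2|x|^2=\frac{4\sin^2(\varphi/2)+\vartheta^2\varphi^2}{(1+\vartheta^2)^2}.
\end{equation*}
For $\vartheta\le2/5$ the right-hand side has a negative derivative at $\varphi=3\pi/2$. The maximum $h$ of $|x|$ over $\varphi\in[0,3\pi/2]$ is thus attained at an interior point, where $\xi_3=0$. This interval includes $\sigma=\pi/\kappa$, so $h\ge2/\kappa$ by Lemma~\ref{lem:kin}. From that point on, use $u=\xi\times E_3/h^2$. This control has $u_3=0$ and $|u|\le\kappa/2$, so it lies in $W$. By \eqref{eq:xi}, it keeps $\xi$ constant. Hence $\Delta\le h$, and since $9\pi^2/16<6$,
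\begin{equation*}
\frac{\kappa h}{2}\le\frac{(1+6\vartheta^2)^{1/2}}{1+\vartheta^2}\le\frac{1+3\vartheta^2}{1+\vartheta^2}\le1+2\vartheta^2 .\qedhere
\end{equation*}
\end{proof}

\begin{rem}
The pulses in Theorem~\ref{thm:floor} can be large, so the theorem does not apply when a disturbance bound is known. A floor of the same order nevertheless arises from a known constant updraft. Start at rest on a constant reference with $b=E_3$. Let $\tau_d=0$ and $F_d=m(g+\gamma)E_3$, with any $\gamma>0$. Put $\ell=\lambda_{\min}(J)/(m\max_i|c_i|)$, and define $\Theta$ by $\ell\ddot\Theta=\sum_if_i/m$ with $\Theta(0)=\dot\Theta(0)=0$. Then $|\omega|\le\dot\Theta$, so the tilt is at most $\Theta$. While $\Theta\le\pi/2$,
\begin{equation*}
E_3^T\ddot e\ge\ell\ddot\Theta\cos\Theta+\gamma\ge\ell\,\tfrac{d^2}{dt^2}\sin\Theta+\gamma,
\end{equation*}
so $E_3^Te\ge\ell\sin\Theta+\gamma t^2/2$. Whether or not $\Theta$ reaches $\pi/2$, every input gives $\sup|e|>\ell$. For a symmetric vehicle with $J_0\le J_3$ and $c_\tau\ll l$, the length $\ell$ is close to $r^*/2$.
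\end{rem}

\section{NUMERICAL EXAMPLES}\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:value} for three illustrative symmetric quadrotors with $J_3=2J_0$. The entries are computed from the formula and involve no simulation. In each case $r^*$ is determined to within one percent.

\begin{table}[h]
\caption{Guaranteed radius (SI units)}\label{tab}
\centering
\begin{tabular}{ccccc}
\hline
$m$ & $J_0$ & $l$ & $c_\tau$ & $r^*$\\
\hline
$0.03$ & $1.5\cdot10^{-5}$ & $0.05$ & $0.006$ & $[0.0200,\,0.0202]$\\
$1.5$ & $0.03$ & $0.25$ & $0.020$ & $[0.1600,\,0.1606]$\\
$20$ & $2$ & $0.60$ & $0.036$ & $[0.3333,\,0.3340]$\\
\hline
\end{tabular}
\end{table}

The simulations in \cite{LVDW} bound each coordinate of the error by a function that decays from $12$\,m to $0.2$\,m. For the second vehicle and $|e(0)|<11.8$\,m, Theorem~\ref{thm:ctrl} enforces this position specification with positive rotor thrusts under every bounded disturbance. A final bound of $0.04$\,m per coordinate cannot be guaranteed for the same vehicle by any causal controller, however strong its motors. Indeed, the corresponding cube lies in a ball of radius $0.07$\,m, which is less than $\Delta(W)/2$.

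\section{CONCLUSION}\label{sec:con}
With nonnegative, unlimited rotor thrusts and disturbances of unknown size, the airframe sets the width of the funnel that can be prescribed. For a symmetric multirotor that starts on its reference, the threshold is the turning diameter $\Delta$, which is close to $2J_0/(ml)$ when rotor drag is small. The asymptotic error can still be made arbitrarily small; the limit concerns the bound that holds at all times. We have not decided the boundary case $\rho\equiv\Delta$, or which final widths between $\Delta/2$ and $\Delta$ can be achieved by deliberately staying away from the reference. Motor dynamics and quadratic drag are also left for future work.

\end{document}
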